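# Limits of Accelerating One-Parameter Relaxation Methods by Diagonally Scaled Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-parameter relaxation (OPR) methods for saddle point problems can be accelerated by replacing a preconditioner $Q$ of order $n$ with $sQ$, and the best scalar $s$ is known explicitly. We study the scalings $DQD$, where $D$ is positive diagonal and $Q$ is an arbitrary symmetric positive definite matrix. Let $\nu_*$ be the infimum of the resulting (semi-)convergence factors. We first treat nonsingular problems. If $\nu_*\le c\pi^2/(4\ln n)$ with $c<1$ fixed, a semidefinite program finds a factor bounded away from 1. In contrast, it is NP-hard to distinguish $\nu_*\le200/\ln n$ from $1-\nu_*$ being superpolynomially small. Next we show that for singular problems of unrestricted nullity it is NP-hard to distinguish $\nu_*=0$ from $\nu_*\ge1-2^{-n^{1-\delta}}$, for every fixed $\delta\in(0,1)$. Lastly, a randomized algorithm shows that $1-\delta$ cannot be replaced by $1+\delta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

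*2020 Mathematics Subject Classification.* 65F10, 65F08, 65F35, 68Q17.

*Key words and phrases.* Relaxation method, semi-convergence, singular saddle point problem, scaled preconditioner, inapproximability.

## 1. Introduction

We are concerned with the consistent saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix},\tag{1}$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD), $0\ne B\in\mathbb R^{m\times n}$ and $m\ge n$. Given an SPD preconditioner $Q$ for $S=B^TA^{-1}B$, the parameterized Uzawa (PU) method is

$$x_{k+1}=(1-\omega)x_k+\omega A^{-1}(b-By_k),\qquad y_{k+1}=y_k+\tau Q^{-1}(B^Tx_{k+1}-q).$$

If $B$ has full column rank, then (1) is nonsingular, and Bai, Parlett and Wang [2] found the optimal $\omega$ and $\tau$. Zheng, Bai and Yang [21] treated the singular case. Yun [20] studied the methods OPR-A ($\tau=1/\omega$) and OPR-B ($\tau=1$) with a scaled preconditioner $sQ$. He expressed the best $s$ through two eigenvalues and showed that both methods then attain the optimal PU factor. A scalar cannot do more, because it can be absorbed into $\tau$.

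The next step is to give each component of $y$ its own scaling factor, that is, to use $DQD$ with $D$ positive diagonal. This costs only $2n$ extra multiplications per iteration. Such preconditioners were used by Concus and Golub [5], and Greenbaum [10] studied the best diagonal scalings of the Laplacian.

For diagonal $Q$ the choice of $D$ is well understood. Van der Sluis [19] proved that, for nonsingular $S$, equilibration gives a condition number within a factor $n$ of the best one. The optimum itself can be found by convex optimization (Braatz and Morari [3], Qu et al. [16]), and Jambulapati et al. [12] gave fast constant-factor algorithms. These results rely on $Q$ being diagonal. We are not aware of earlier complexity bounds for general $Q$.

Our aim is to determine how far Yun's acceleration extends in this direction. Let $\nu_*$ be the infimum of the (semi-)convergence factor over all $D$ and all relaxation parameters. Table 1 summarizes the results.

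**Table 1.** Results for arbitrary SPD $Q$. Here $c,\delta\in(0,1)$ are fixed and $c_2>0$ is an absolute constant.

| Problem | Promise | Task: find $D$ with factor | Complexity | Theorem |
|---|---|---|---|---|
| nonsingular | $\nu_*\le c\pi^2/(4\ln n)$ | $\le\tan^2(c\pi/4)+o(1)$ | polynomial | 3.2 |
| nonsingular | $\nu_*\le200/\ln n$ | $<1-\exp(-n^{c_2/\ln\ln n})$ | NP-hard | 3.5 |
| singular | $\nu_*=0$ | $<1-2^{-n^{1-\delta}}$ | NP-hard | 4.3 |
| any | $\nu_*=0$ | $\le1-2^{-O(n\log n)}$ | randomized polynomial | 4.4 |

Thus nonsingular problems pass from easy to hard when $\nu_*$ is of order $1/\ln n$. Singular problems are hard even when some scaling makes the OPR methods terminate in two steps. The lower bounds are worst-case statements. They use very ill-conditioned matrices $Q$ with no sparsity restriction, and the nullity in Theorem 4.3 is proportional to $n$.

Section 2 collects the known results that we need. Sections 3 and 4 treat nonsingular and singular problems, respectively, and Section 5 concludes.

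## 2. Preliminaries for the analysis of scaled preconditioners

Unmarked norms are Euclidean or spectral. We write $\|v\|_G^2=v^TGv$, $\operatorname{sym}X=(X+X^T)/2$ and $[h]=\{1,\dots,h\}$. A *scaling* is a positive diagonal matrix $D$, and we put $W=D^{-1}=\operatorname{diag}(w)$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme nonzero eigenvalues of $(DQD)^{-1}S$, and set

$$\kappa(D)=\frac{\mu_{\max}}{\mu_{\min}},\qquad \nu(D)=\frac{\sqrt{\kappa(D)}-1}{\sqrt{\kappa(D)}+1},\qquad \kappa_*=\inf_D\kappa(D),\qquad\nu_*=\inf_D\nu(D).$$

Then

$$1-2\kappa(D)^{-1/2}\le\nu(D)\le1-\kappa(D)^{-1/2}.\tag{2}$$

The (semi-)convergence factor is the largest modulus of an eigenvalue of the iteration matrix other than 1. The following result justifies the notation $\nu_*$.

**Theorem 2.1** ([2, 20, 21]). *For OPR-A, OPR-B and PU with the preconditioner $sDQD$, the least (semi-)convergence factor over $s>0$ and the relaxation parameters is $\nu(D)$.*

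In complexity statements, $A$, $B$ and $Q$ are rational and written in binary. Since $\kappa(D)$ can be evaluated accurately in polynomial time, hardness of distinguishing two ranges of $\nu_*$ implies hardness of finding a good scaling. We reduce from two known problems.

**Theorem 2.2** (closest vector in the maximum norm [6]). *There is $c_0>0$ for which the following is NP-hard. Given an integer matrix $V$ with $k$ independent columns, an integer vector $t$ and an integer $d\ge1$, of total bit length polynomial in $k$, distinguish*

$$\min_{x\in\mathbb Z^k}\|Vx-t\|_\infty\le d\qquad\text{from}\qquad\min_{x\in\mathbb Z^k}\|Vx-t\|_\infty>d\,k^{c_0/\ln\ln k}.$$

A *label cover* instance is a bipartite graph with a map $\pi_{uv}:[h]\to[h]$ on each edge $uv$, where $u$ lies in the left vertex set $U$. A labelling $\phi$ of the vertices by elements of $[h]$ satisfies $uv$ if $\pi_{uv}(\phi(u))=\phi(v)$. The *value* is the largest fraction of edges satisfied by a labelling.

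**Theorem 2.3** ([1, 17]). *For some constant $h\ge3$, it is NP-hard to distinguish label cover instances of value 1 from those of value less than $1/25$.*

We also need a multivariate Remez inequality.

**Lemma 2.4** ([4]). *Let $\mathcal K\subset\mathbb R^n$ be a convex body and let $\mathcal E\subset\mathcal K$ have positive volume. Every real polynomial $P$ of degree at most $k$ satisfies*

$$\sup_{\mathcal K}|P|\le\left(\frac{4n\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal E}\right)^k\sup_{\mathcal E}|P|.$$

## 3. Diagonal scaling for nonsingular saddle point problems

We begin with the algorithm. It rests on the fact that a well-conditioned triangular matrix with positive diagonal cannot turn a vector far. Logarithmic bounds of this kind go back to Kahan [13], and appear for Cholesky factors in [7, 9]. The cotangent constant in the proof is also known; see Mathias [15]. Put $\gamma_n=\frac2\pi\ln n+3$.

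**Lemma 3.1.** *Let $X\in\mathbb R^{n\times n}$ be upper triangular with positive diagonal and singular values in $[e^{-a},e^a]$. If $a\gamma_n\le\pi/2$, then $\operatorname{sym}X\succeq e^{-a}\cos(a\gamma_n)I$.*

*Proof.* We first show that every real upper triangular $Z$ satisfies

$$\|Z\|\le\gamma_n\|\operatorname{sym}Z\|.\tag{3}$$

Let $t_l=(2l-1)\pi/n$ for $l\in[n]$. These points are symmetric about $\pi$, and $\sum_l\cos jt_l=0$ for $0<j<n$. Together with the identity

$$\cot(t/2)\sin kt=1+2\sum_{j=1}^{k-1}\cos jt+\cos kt\qquad(k\ge1),$$

this gives $-\frac{\mathrm i}n\sum_l\cot(t_l/2)e^{\mathrm ikt_l}=\operatorname{sgn}k$ for $|k|<n$. Hence, with $\Omega_l=\operatorname{diag}(e^{\mathrm ijt_l})_{j\in[n]}$,

$$Z=\operatorname{sym}Z-\frac{\mathrm i}n\sum_l\cot(t_l/2)\,\Omega_l^*(\operatorname{sym}Z)\Omega_l .$$

Now (3) follows from

$$\frac1n\sum_l|\cot(t_l/2)|\le\frac4\pi\sum_{l\le n/2}\frac1{2l-1}\le\frac4\pi+\frac2\pi\ln n.$$

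Let $H=X^TX$, and let $X_t$ be the upper triangular Cholesky factor of $H^t$. Then $X_0=I$ and $X_1=X$. The matrix $Z_t=\dot X_tX_t^{-1}$ is upper triangular and $O_t=H^{t/2}X_t^{-1}$ is orthogonal. Differentiating $X_t^TX_t=H^t$ gives

$$2\operatorname{sym}Z_t=O_t^T(\ln H)O_t.$$

Since $\|\ln H\|\le2a$, (3) yields $\|Z_t\|\le a\gamma_n$. For a unit vector $v$, the curve $X_tv/\|X_tv\|$ therefore has speed at most $a\gamma_n$. So the angle between $v$ and $Xv$ is at most $a\gamma_n$, while $\|Xv\|\ge e^{-a}$. □

Suppose that $S$ is nonsingular. Let $S=R_S^TR_S$ and $Q=R_Q^TR_Q$ be the Cholesky factorizations. The matrix $X(w)=R_SWR_Q^{-1}$ is upper triangular and linear in $w$, and its spectral condition number is $\sqrt{\kappa(D)}$. Consider the semidefinite program

$$\text{maximize }t\quad\text{subject to}\quad\|X(w)\|\le1,\quad\operatorname{sym}X(w)\succeq tI,\quad w\in\mathbb R^n.\tag{4}$$

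**Theorem 3.2.** *Let $B$ have full column rank and put $a=\operatorname{artanh}\nu_*$. If $a\gamma_n<\pi/2$, then a solution of (4) defines a scaling with*

$$\kappa(D)\le\frac{\kappa_*}{\cos^2(a\gamma_n)}.$$

*In particular, fix $c\in(0,1)$. If $\nu_*\le c\pi^2/(4\ln n)$, then a scaling with $\nu(D)\le\tan^2(c\pi/4)+o(1)$, as $n\to\infty$, can be found in polynomial time.*

*Proof.* We have $\sqrt{\kappa_*}=e^{2a}$. For each $a'>a$, some $w>0$ therefore puts the singular values of $X(w)$ in $[e^{-a'},e^{a'}]$. Apply Lemma 3.1, multiply $w$ by $e^{-a'}$, and let $a'\downarrow a$. This shows that the value of (4) is at least $e^{-2a}\cos(a\gamma_n)>0$.

If $(w,t)$ is feasible and $t>0$, then the diagonal of $X(w)$ is positive, so $w>0$. Also $\sigma_{\min}(X(w))\ge t$, so $\kappa(D)\le t^{-2}$. This proves the first assertion.

Under the second hypothesis, the value of (4) is at least $\cos(c\pi/2)-o(1)$, and $\nu(D)\le(1-t)/(1+t)$. Program (4) maximizes the concave function $\lambda_{\min}(\operatorname{sym}X(w))$ over a convex body. That body lies between two balls about the origin whose radii have polynomial bit length. The ellipsoid method [11] thus solves (4) to accuracy $1/n$ in polynomial time. □

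We now show that the order $1/\ln n$ is best possible. The idea is that an efficient scaling can be forced to sample a zero-free holomorphic function, whose winding numbers solve an integer system. We first put that system in a convenient form.

**Lemma 3.3.** *There is $c_1>0$ such that, for $N$ equations of the form $k_i+k_j=k_l$ together with the condition $k_0=1$, it is NP-hard to distinguish the following cases. Repeated indices are allowed.*

(a) *There is a solution with all unknowns in $\{0,1,2,3\}$.*

(b) *Every integer solution has $\max_i|k_i|>g$, where $g=N^{c_1/\ln\ln N}$.*

*Proof.* In the first case of Theorem 2.2, the system

$$V(x^+-x^-)-t+d\mathbf 1=y\tag{5}$$

has a nonnegative integer solution with all $y_i\le2d$. By Cramer's rule, $x^\pm$ may be taken of polynomial bit length. Rearrange each row as an equality of two sums with nonnegative coefficients.

Introduce unknowns for the binary digits of $x^\pm$, and exactly $\lfloor\log_22d\rfloor+1$ digits for each $y_i$. The constant digit 1 is $k_0$, and the constant digit 0 is defined by $k+k=k$. Multiplication by a constant is a sum of shifts. Express each addition $u+v=s$, with enough digits to avoid overflow, by

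$$u_j+v_j+\chi_j=s_j+2\chi_{j+1},$$

where the first and last carries $\chi_j$ are zero. Then equate the digits of the two sides of each row. Naming the partial sums turns all these relations into equations of the required form. Their number $N$ is polynomially related to $k$, and true binary arithmetic gives (a).

Conversely, take an integer solution bounded by $g\ge1$, and read each digit string as $\sum_j2^ju_j$. The carries telescope, so (5) holds with $|y_i|\le4dg$. Hence $\|Vx-t\|_\infty\le5dg$ for $x=x^+-x^-$. For small $c_1$ and large $N$, this excludes the second case of Theorem 2.2. □

For the rest of this section $N$ is large, and

$$\varrho=1+\frac{15}{\lceil\log_2N\rceil},\qquad a=\ln\varrho,\qquad L=N^2,\qquad\Lambda=\Big\{1+\frac{j(\varrho-1)}{8L}:0\le j<L\Big\}.$$

Then $a\le1$, and $0\le\ln\lambda\le a/4$ for $\lambda\in\Lambda$. Since $15\ln2>\pi^2$, we also have $e^{\pi^2/a}\le N$. Define the annuli

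$$\mathbb A=\{z\in\mathbb C:|\ln|z||<a/2\},\qquad\mathbb A'=\{z\in\mathbb C:|\ln|z||\le a/4\}.$$

**Lemma 3.4.** *If $\psi$ is holomorphic on $\mathbb A^2$, satisfies $|\psi|\le1$, and vanishes on $\Lambda^2$, then $|\psi|\le3Ne^{-N/12}$ on $(\mathbb A')^2$.*

*Proof.* The map $\zeta\mapsto\exp(\frac{2a}\pi\arctan\zeta)$ sends the unit disc onto $\mathbb A$. Each point of $\mathbb A'$ has a preimage $\zeta=\tan(x+\mathrm iy)$ with $|x|\le\pi/8$ and $|y|\le\pi^2/(2a)$. For this preimage,

$$1-|\zeta|^2=\frac{2\cos2x}{\cosh2y+\cos2x}\ge\frac1{2N}.$$

Each $\lambda\in\Lambda$ has a preimage $\zeta_\lambda\in[0,1/2]$, and

$$1-\left|\frac{\zeta-\zeta_\lambda}{1-\zeta_\lambda\zeta}\right|^2=\frac{(1-|\zeta|^2)(1-\zeta_\lambda^2)}{|1-\zeta_\lambda\zeta|^2}\ge\frac1{6N}.$$

So the Blaschke product $\beta$ with these $L$ zeros satisfies $|\beta(\zeta)|\le e^{-N/12}$.

In the Hardy space $H^2$, the reproducing kernel $\mathsf k_\zeta$ has squared norm $1/(1-|\zeta|^2)$. Let $\mathsf P$ be the orthogonal projector onto $\operatorname{span}\{\mathsf k_{\zeta_\lambda}\}=(\beta H^2)^\perp$. Then $\|\mathsf P\mathsf k_\zeta\|^2=(1-|\beta(\zeta)|^2)\|\mathsf k_\zeta\|^2$.

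The pullback $\tilde\psi$ of $\psi$ to the bidisc has norm at most 1 in $H^2\otimes H^2$, and $(\mathsf P\otimes\mathsf P)\tilde\psi=0$. Therefore

$$|\tilde\psi(\zeta_1,\zeta_2)|^2\le\|(I-\mathsf P\otimes\mathsf P)(\mathsf k_{\zeta_1}\otimes\mathsf k_{\zeta_2})\|^2\le\frac{|\beta(\zeta_1)|^2+|\beta(\zeta_2)|^2}{(1-|\zeta_1|^2)(1-|\zeta_2|^2)}\le8N^2e^{-N/6}.\qquad\square$$

**Theorem 3.5.** *There is $c_2>0$ such that, for nonsingular problems (1), it is NP-hard to distinguish*

$$\nu_*\le\frac{200}{\ln n}\qquad\text{from}\qquad\nu_*\ge1-\exp\big(-n^{c_2/\ln\ln n}\big).$$

*Proof.* We reduce from Lemma 3.3.

*Construction.* Let $\mathcal H$ be the Hilbert space of real Laurent series $F=\sum F_{ij}z_1^iz_2^j$ with

$$\|F\|_{\mathcal H}^2=\sum_{i,j\in\mathbb Z}F_{ij}^2\varrho^{2|i|+2|j|}<\infty.$$

Multiplication by $z_1^{\pm1}$ or $z_2^{\pm1}$ has norm at most $\varrho$. By the Cauchy–Schwarz inequality,

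$$|F|\le\|F\|_{\mathcal H}\sum_{j\in\mathbb Z}e^{-a|j|}\le\frac3a\|F\|_{\mathcal H}\quad\text{on }\mathbb A^2.\tag{6}$$

The matrix $C=\big(\sum_{j\in\mathbb Z}(\lambda\lambda')^j\varrho^{-2|j|}\big)_{\lambda,\lambda'\in\Lambda}$ is SPD. It is rational, since each entry is a sum of two geometric series. The matrix $C\otimes C$ is the Gram matrix of the point evaluations on $\Lambda^2$. Hence $v^T(C\otimes C)^{-1}v$ is the least value of $\|F\|_{\mathcal H}^2$ over all $F$ with $F|_{\Lambda^2}=v$.

Take one copy of $\Lambda^2$ for each equation, and call the resulting $NL^2$ points *sites*. Let $G$ be block diagonal, with one block $(C\otimes C)^{-1}$ for each equation. Assign to each site $s$ an *owner* $o(s)$ and a number $\theta_s$. For the equation $k_i+k_j=k_l$, the rules are as follows.

* The site $(1,1)$ has owner $*$, which is common to all equations.
* For $\lambda\ne1$, the sites $(\lambda,1)$, $(1,\lambda)$ and $(\lambda,\lambda)$ have owners $(i,\lambda)$, $(j,\lambda)$ and $(l,\lambda)$.
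* Every other site has a private owner.
* Finally, each owner $(0,\lambda)$ is replaced by $*$, and its sites get $\theta_s=\lambda$. All other sites get $\theta_s=1$.

Let $J$ be the owner-by-site incidence matrix and $\Theta=\operatorname{diag}(\theta_s)$. Put

$$K=2^{\lfloor\sqrt g\rfloor},\qquad M=2K\operatorname{tr}(G)\,(1+\operatorname{tr}G^{-1}).$$

For $y=(u,v)$, with $u$ indexed by owners and $v$ by sites, define SPD matrices $Q$ and $S$ by

$$\|y\|_Q^2=\|u+MJv\|^2+\|v\|_G^2,\qquad\|y\|_S^2=\|u+MJ\Theta v\|^2+\|v\|_G^2.$$

Take $A=S^{-1}$ and $B=I$. All these data are computable in polynomial time, and $N\le n\le2N^5$.

Write $D=\operatorname{diag}(D_0,D_1)$, with diagonal entries $d_o$ and $d_s$. Substituting $u'=u+MJ\Theta v$ gives

$$\frac{\|Dy\|_Q^2}{\|y\|_S^2}=\frac{\|D_0u'+M(JD_1-D_0J\Theta)v\|^2+\|D_1v\|_G^2}{\|u'\|^2+\|v\|_G^2}.\tag{7}$$

The maximum of (7) divided by its minimum is $\kappa(D)$.

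*Case (a).* Give the site $(\lambda,\lambda')$ of the equation $k_i+k_j=k_l$ the value $d_s=\lambda^{k_i}(\lambda')^{k_j}$. Put $d_*=1$ and $d_{(i,\lambda)}=\lambda^{k_i}$, and give each private owner the value of its site. Then $d_s=\theta_sd_{o(s)}$ for all $s$, so $JD_1=D_0J\Theta$.

The entries of $D_0$ lie in $[1,\varrho^3]$. On each block, $D_1$ is multiplication by a monomial of degree at most 3. Hence $D_1$ and $D_1^{-1}$ have $G$-norm at most $\varrho^3$. Thus $\sqrt{\kappa(D)}\le e^{6a}$, and

$$\nu(D)\le\tanh3a\le\frac{45}{\log_2N}\le\frac{200}{\ln n}.$$

*Case (b).* Suppose that $\kappa(D)\le K^2$, and normalize $D$ so that (7) lies in $[K^{-2},1]$. Taking $v=0$ gives $d_*\le1$. Taking first $u'=0$, and then the $u'$ that annihilates the first term of the numerator, gives

$$K^{-1}\|v\|_G\le\|D_1v\|_G\le\|v\|_G.$$

Taking $u'=0$ and $v$ a coordinate vector gives $M|d_s-\theta_sd_{o(s)}|\le\sqrt{G_{ss}}$.

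Let $\tilde D=\operatorname{diag}(\theta_sd_{o(s)})$. The $G$-norm of $D_1-\tilde D$ is at most

$$\frac{\lambda_{\max}(G)}{M\sqrt{\lambda_{\min}(G)}}\le\frac1{2K}.$$

So $\tilde D$ and $\tilde D^{-1}$ have $G$-norms at most $2$ and $2K$. Apply them to the all-ones vector of one block, whose $G$-norm is at most 1. We obtain $F,\hat F\in\mathcal H$ that interpolate the entries of $\tilde D$ and $\tilde D^{-1}$ on that block. By (6),

$$|F|\le6/a,\qquad|\hat F|\le6K/a\quad\text{on }\mathbb A^2.$$

The function $F\hat F-1$ vanishes on $\Lambda^2$. Since $K\le2^{\sqrt N}$, Lemma 3.4 gives

$$|F\hat F-1|\le\frac{37K}{a^2}\cdot3Ne^{-N/12}\le\frac12\quad\text{on }(\mathbb A')^2.\tag{8}$$

In particular $F$ has no zero on $(\mathbb A')^2$. For the block of $k_i+k_j=k_l$, assign to $k_i$, $k_j$ and $k_l$ the winding numbers of $F(z,1)$, $F(1,z)$ and $F(z,z)$ along $|z|=1$. The diagonal of the torus is homotopic to the concatenation of the two coordinate circles. Hence these integers satisfy the equation.

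We next check that the assigned values are consistent. Let $f$ and $f_1$ be the functions of one variable attached to two occurrences of the same unknown. Let $\hat f$ be the restriction of $\hat F$ that corresponds to $f$. By the choice of owners, $f=f_1$ on $\Lambda$, so $f_1\hat f-1$ vanishes on $\Lambda$. Regarding it as a function of two variables, we get $|f_1\hat f-1|\le1/2$ on $\mathbb A'$ exactly as in (8). Thus $f$ and $f_1$ both have winding number opposite to that of $\hat f$. For $k_0$, the same argument with $f_1(z)=d_*z$ gives $k_0=1$.

We have obtained an integer solution of the whole system. By (8), each $f$ satisfies $a/(12K)\le|f|\le6/a$ on $\mathbb A'$. The mean of $\ln|f|$ over $|z|=e^t$ is affine in $t\in[-a/4,a/4]$, and its slope is the winding number. Therefore

$$\max_i|k_i|\le\frac2a\ln\frac{72K}{a^2}=O(\sqrt g\,\ln N)<g,$$

which contradicts (b).

Hence $\kappa_*\ge K^2$, and $\nu_*\ge1-2/K$ by (2). Since $N\le n\le2N^5$, the stated bound holds for a small $c_2>0$. □

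Appending zero columns and rows to $B$, and identity blocks to $A$ and $Q$, does not change $\nu_*$. So Theorem 3.5 also holds for every fixed nullity.

## 4. Diagonal scaling for singular saddle point problems

For nonsingular $S$, a scaling with $\kappa(D)=1$ satisfies $DQD=S$ up to a scalar, so it can be read off from the diagonals. We now show that rank deficiency makes even this case hard.

The construction uses combinations of three orthogonal matrices. Index $\mathbb R^{2L}$ cyclically by $-L,\dots,L-1$, and define

$$(T(\alpha,\beta,\gamma)v)_i=\begin{cases}(\alpha+\beta)v_i+\gamma v_{i+1},&i<0,\\(\alpha-\beta)v_i+\gamma v_{i+1},&i\ge0.\end{cases}$$

The localized vector in the next proof is of the kind familiar from twisted Toeplitz matrices [18].

**Lemma 4.1.** *If $(\alpha,\beta,\gamma)$ is a coordinate vector, then $T$ is orthogonal. If $\alpha+\beta+\gamma=1$ and $\alpha,\beta,\gamma\in[\frac14,\frac5{12}]$, then $\sigma_{\min}(T)\le(3/4)^L$.*

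*Proof.* In the first case $T$ is a signed permutation matrix. In the second case put

$$v_i=\Big(\frac{\beta-\alpha}\gamma\Big)^i\quad(i\ge0),\qquad v_i=\Big(\frac{-\gamma}{\alpha+\beta}\Big)^{-i}\quad(i<0),$$

with $v_0=1$. The two ratios have moduli at most $2/3$ and $5/7$. All entries of $Tv$ vanish except possibly the last, which is $(\alpha-\beta)v_{L-1}+\gamma v_{-L}$. Its modulus is at most $2\gamma(3/4)^L\le(3/4)^L$, and $\|v\|\ge1$. □

Fix a label cover instance and put $N=h|U|$. Let $\mathcal V\subset\mathbb R^N$ be the rational subspace of vectors $p=(p_u)_{u\in U}$, with $p_u\in\mathbb R^h$, that satisfy two conditions:

* All blocks $p_u$ have the same sum $t(p)$.
* For each right vertex $v$, the vector $p_v(j)=\sum_{i:\pi_{uv}(i)=j}p_u(i)$ is the same for all edges $uv$.

For every $u\in U$ and every division of $[h]$ into three nonempty consecutive intervals, form $T(\alpha,\beta,\gamma)$ from the three interval sums of $p_u$. Let $X(p)$ be the direct sum of these matrices. It is linear in $p$ and has order $\ell=2L|U|\binom{h-1}2$.

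**Lemma 4.2.** (a) *If the value is 1, then there is $p\in\mathcal V$ whose blocks are coordinate vectors, and $X(p)$ is orthogonal.*

(b) *Suppose that the value is less than $1/25$. If $p\in\mathcal V$ has $t=t(p)>0$ and all its entries are at least $-t/(24h)$, then $\sigma_{\min}(X(p))\le(3/4)^Lt$.*

*Proof.* For (a), take the indicator vectors of a labelling that satisfies all edges.

For (b), we may assume $t=1$. Suppose that every block has an entry $p_u(\phi(u))>1/12$. The negative entries of a block have total modulus at most $1/24$. Hence $p_v(\pi_{uv}(\phi(u)))>1/24$ on every edge, and at most 25 entries of $p_v$ exceed $1/24$. Label each non-isolated $v$ by one of those entries, chosen uniformly at random. Each edge is then satisfied with probability at least $1/25$, a contradiction.

So some block has all its entries at most $1/12$. Cut this block where its partial sums first reach $1/3$ and $2/3$. The three interval sums lie in $[\frac14,\frac5{12}]$, and Lemma 4.1 applies. □

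The next theorem uses redundant constraints to realize $X(p)$ by a diagonal scaling.

**Theorem 4.3.** *Fix $\delta\in(0,1)$. For singular problems (1) of unrestricted nullity, it is NP-hard to distinguish the following cases.*

(a) *Some scaling with only two distinct diagonal entries has $\nu(D)=0$. With it, both OPR methods with $\omega=1$ reach a solution in two steps.*

(b) *Every scaling has $\nu(D)\ge1-2^{-n^{1-\delta}}$.*

*This holds even if $A$ is diagonal and each column of $B$ has exactly two nonzero entries, each equal to $\pm1$.*

*Proof. Construction.* For $p\in\mathcal V$ put $z_j=t(p)+48hp_j$, $j\in[N]$. Each block of $z$ has sum $49h\,t(p)$, so each block of $p$ is a linear function of the corresponding block of $z$. Substitution gives rational matrices $X_j$ with

$$X(p)=\sum_jz_jX_j.$$

Every row of $X_j$ has at most two nonzero entries, each of modulus at most 1.

Let $n=2\ell N$, and index $\mathbb R^n$ by triples $(i,j,\sigma)\in[\ell]\times[N]\times\{\pm1\}$. Define $\Phi:\mathcal V\to\mathbb R^n$ by $\Phi(p)_{ij\sigma}=z_j$. Let $\Pi$ be the orthogonal projector onto $\Phi(\mathcal V)^\perp$.

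Let $B_1\in\mathbb R^{\ell\times n}$ have the entry $\sigma$ in position $(i,(i,j,\sigma))$, and zeros elsewhere. Let row $(i,j,\sigma)$ of $F\in\mathbb R^{n\times\ell}$ be $\sigma/2$ times row $i$ of $X_j$. Then $Y(w)=B_1\operatorname{diag}(w)F$ is linear in $w$, and

$$Y(\Phi(p))=X(p),\qquad\|Y(w)\|\le\|w\|_1.\tag{9}$$

Put $\varepsilon=(3/4)^L$ and $\xi=2|U|\big(h-1+(1+48h)^2\big)$. Define

$$Q^{-1}=FF^T+\varepsilon^2\Pi+\varepsilon^4I,$$

$$B_0=\begin{pmatrix}\mathbf 1^T\\B_1\end{pmatrix},\qquad A_0=\begin{pmatrix}\varepsilon^4\ell\xi&0\\0&(1+(\varepsilon^2+\varepsilon^4)\xi)I_\ell\end{pmatrix}.$$

Obtain square matrices $B$ and $A$ of order $n$ by appending zero rows to $B_0$ and an identity block to $A_0$. The matrix $B_0$ has full row rank $\ell+1<n$. Hence the nonzero eigenvalues of $(DQD)^{-1}S$ are precisely the eigenvalues of the SPD pencil

$$\big(B_0WQ^{-1}WB_0^T,\ A_0\big).\tag{10}$$

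*Value 1.* Take $p$ from Lemma 4.2(a) and let $w=\Phi(p)$. The entries of $w$ are $1$ and $1+48h$.

The first row of $B_0W$ is $w^T$. It satisfies $\|w\|^2=\ell\xi$ and $\Pi w=0$. Also $w^TF=0$, because the two signs $\sigma$ cancel.

The other rows are mutually orthogonal and have squared norm $\xi$. They are odd in $\sigma$, whereas $\Phi(\mathcal V)$ consists of even vectors. So they are orthogonal to $w$ and fixed by $\Pi$. Finally, $B_1WF=X(p)$ is orthogonal. Together these facts give

$$B_0WQ^{-1}WB_0^T=A_0.$$

Thus all nonzero eigenvalues of $(DQD)^{-1}S$ equal 1, and $I-(DQD)^{-1}S$ is a projector onto the null space of $B$. For $\omega=\tau=1$, this projector maps the error of $y_0$ to the error of $y_1$. Hence $(x_2,y_2)$ solves (1).

*Value less than $1/25$.* Let $w>0$ be normalized by $\|w\|=1$, and put $\eta=\|\Pi w\|$. We claim that

$$\sigma_{\min}(Y(w))\le\varepsilon+51hn\eta.\tag{11}$$

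Write $w-\Pi w=\Phi(p)$ and $t=t(p)$. The entries $z_j$ of this vector lie in $[-\eta,1]$, and in particular $t\le1$.

If $t>\eta$, then $p_j=(z_j-t)/(48h)\ge-t/(24h)$. Lemma 4.2(b) and (9) give $\sigma_{\min}(Y(w))\le\varepsilon+\sqrt n\,\eta$.

If $t\le\eta$, then each block of $z$ has sum at most $49h\eta$, so $z_j\le50h\eta$. Every entry of $w$ is then at most $51h\eta$, and (9) gives $\|Y(w)\|\le51hn\eta$. This proves (11).

The Rayleigh quotient of (10) at the first coordinate vector gives

$$\mu_{\max}\ge\frac{\varepsilon^2\eta^2+\varepsilon^4}{\varepsilon^4\ell\xi}=\frac{\eta^2+\varepsilon^2}{\varepsilon^2\ell\xi}.$$

Next use the vector $(0,v)$, where $v$ is a unit vector with $\|Y(w)^Tv\|=\sigma_{\min}(Y(w))$. Since $\|WB_1^Tv\|\le1$, (11) gives

$$\mu_{\min}\le(\varepsilon+51hn\eta)^2+2\varepsilon^2\le2(51hn)^2(\eta^2+\varepsilon^2).$$

The factor $\eta^2+\varepsilon^2$ cancels in the ratio. Since $\ell\xi\le(49h)^2n$, every scaling satisfies

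$$\kappa(D)\ge\frac{(4/3)^{2L}}{C_hn^3},\tag{12}$$

where $C_h$ depends only on the constant $h$.

Choose $L=N^{\lceil4/\delta\rceil}$. The reduction then takes polynomial time. Moreover $n=O(LN^2)$, so $n^{1-\delta}=O(L/N^2)$. For large $N$, (2) and (12) give (b). Theorem 2.3 completes the proof. □

The last theorem shows that the exponent in Theorem 4.3 is essentially the true one. We use the following standard fact [8, 14]. Suppose a convex body has a membership test, and known inscribed and circumscribed balls, all of polynomial complexity. Then it can be sampled in randomized polynomial time, within any fixed total variation distance of the uniform distribution and to polynomially many digits.

**Theorem 4.4.** *Let $r=\operatorname{rank}B$. A randomized polynomial-time algorithm finds, with probability at least $2/3$, a scaling with*

$$\kappa(D)\le(600n^3\kappa_*)^r.$$

*In particular, if $\nu_*=0$, this scaling has $\nu(D)\le1-2^{-O(n\log n)}$. Hence Theorem 4.3 fails with $1+\delta$ in place of $1-\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

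*Proof.* Let $\Sigma(w)$ be the trace of $Q^{-1}WSW$, and let $P(w)$ be the $r$th elementary symmetric function of its eigenvalues. Then $\Sigma$ is a positive semidefinite quadratic form and $P$ is a form of degree $2r$. For $w>0$, they are the sum and the product of the $r$ nonzero eigenvalues of $(DQD)^{-1}S$. Thus

$$\kappa(D)\le\frac{\Sigma(w)^r}{P(w)}\le(r\kappa(D))^r.\tag{13}$$

Coordinates $w_i$ with $S_{ii}=0$ affect neither form. Define

$$\mathcal K=\{w\ge0:\ \Sigma(w)\le1,\ \ w_i\le1\text{ whenever }S_{ii}=0\}.$$

Since $\Sigma(w)\ge\lambda_{\min}(Q^{-1})\sum_iS_{ii}w_i^2$, this is a convex body. It has inscribed and circumscribed balls of polynomial bit length.

By (13), $\max_{\mathcal K}P\ge(r\kappa_*)^{-r}$. By Lemma 2.4, the subset on which $P\le(17n)^{-2r}\max_{\mathcal K}P$ has relative volume less than $1/4$. Sample $w$ from $\mathcal K$ within total variation distance $1/12$ of the uniform distribution. With probability at least $2/3$,

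$$\Sigma(w)^r/P(w)\le1/P(w)\le(289n^3\kappa_*)^r.$$

Now $\kappa_*\le\kappa(I)$. Both $\kappa(I)$ and the derivatives of $P$ and $\Sigma$ near $\mathcal K$ are at most exponential in a polynomial of the input length. Rounding $w$ to a positive vector with polynomially many digits therefore costs at most a factor 2 in the last bound. The assertions follow from (13) and (2). □

## 5. Conclusions

The best scalar scaling for the OPR methods is given by two eigenvalues. We have shown that, for general SPD preconditioners, this has no efficient diagonal counterpart unless $\mathrm P=\mathrm{NP}$, even as a rough approximation. For nonsingular problems, a useful scaling can be computed when the optimal factor is at most $c\pi^2/(4\ln n)$ with $c<1$, and this range is optimal up to a constant. For singular problems of unrestricted nullity with $\nu_*=0$, the best guarantee available in randomized polynomial time is $1-\exp(-n^{1\pm o(1)})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

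We have not determined the exact constant of the nonsingular threshold. Our lower bounds also do not cover structured preconditioners, such as the tridiagonal ones tested in [20].

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM **45** (1998), 501–555.

[2] Z.-Z. Bai, B. N. Parlett, and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.

[3] R. D. Braatz and M. Morari, *Minimizing the Euclidean condition number*, SIAM J. Control Optim. **32** (1994), 1763–1768.

[4] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR-Izv. **7** (1973), 345–356.

[5] P. Concus and G. H. Golub, *Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations*, SIAM J. Numer. Anal. **10** (1973), 1103–1120.

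[6] I. Dinur, *Approximating $\mathrm{SVP}_\infty$ to within almost-polynomial factors is NP-hard*, Theoret. Comput. Sci. **285** (2002), 55–71.

[7] Z. Drmač, M. Omladič, and K. Veselić, *On the perturbation of the Cholesky factorization*, SIAM J. Matrix Anal. Appl. **15** (1994), 1319–1332.

[8] M. Dyer, A. Frieze, and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, J. ACM **38** (1991), 1–17.

[9] A. Edelman and W. F. Mascarenhas, *On Parlett's matrix norm inequality for the Cholesky decomposition*, Numer. Linear Algebra Appl. **2** (1995), 243–250.

[10] A. Greenbaum, *Diagonal scalings of the Laplacian as preconditioners for other elliptic differential operators*, SIAM J. Matrix Anal. Appl. **13** (1992), 826–846.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

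[12] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, *Fast and near-optimal diagonal preconditioning*, arXiv:2008.01722.

[13] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc. **39** (1973), 235–241.

[14] R. Kannan, L. Lovász, and M. Simonovits, *Random walks and an $O^*(n^5)$ volume algorithm for convex bodies*, Random Structures Algorithms **11** (1997), 1–50.

[15] R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl. **14** (1993), 1152–1167.

[16] Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou, *Optimal diagonal preconditioning*, arXiv:2209.00809.

[17] R. Raz, *A parallel repetition theorem*, SIAM J. Comput. **27** (1998), 763–803.

[18] L. N. Trefethen and S. J. Chapman, *Wave packet pseudomodes of twisted Toeplitz matrices*, Comm. Pure Appl. Math. **57** (2004), 1233–1264.

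[19] A. van der Sluis, *Condition numbers and equilibration of matrices*, Numer. Math. **14** (1969), 14–23.

[20] J. H. Yun, *Acceleration of one-parameter relaxation methods for singular saddle point problems*, J. Korean Math. Soc. **53** (2016), 691–707.

[21] B. Zheng, Z.-Z. Bai, and X. Yang, *On semi-convergence of parameterized Uzawa methods for singular saddle point problems*, Linear Algebra Appl. **431** (2009), 808–817.
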